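# How many edges does near-optimality need? Tight bounds for the invariant of LBT-RRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planner LBT-RRT maintains, inside a growing roadmap, a tree that reaches every node within a factor $1+\varepsilon$ of its shortest-path cost. Every edge that ever enters this tree must be validated by the local planner. We determine how many such edges are needed in the worst case, for weighted $n$-node roadmaps under arbitrary insertions, when edge costs and the initial costs of nodes lie in $[1,\Delta]$. The answer is $\Theta(n\varepsilon^{-1}\log n\log\Delta)$ for directed roadmaps and $\Theta(n\varepsilon^{-1}\log(1/\varepsilon)\log\Delta)$ for undirected roadmaps with parallel edges allowed. The upper bounds are attained by deterministic online algorithms. The lower bounds hold even if the future is known, provided that $\varepsilon$ is small, $n$ is large, $\Delta\ge n$ and $\varepsilon^{-1}\ln\Delta\le\sqrt n$. For simple undirected graphs our bounds differ by the factor $\log(1/\varepsilon)$. In the same model, the repair rule of LBT-RRT can use $\Omega(n^2)$ edges.

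## I. Introduction and related work

Testing edges for collision is often the most expensive part of sampling-based motion planning. The asymptotically optimal RRG algorithm [2] tests every candidate edge. Salzman and Halperin [1] proposed to save tests by accepting an approximation. Their algorithm, LBT-RRT, inserts candidate edges untested into a *lower-bound graph*. It also keeps a tree of validated edges, in which every node costs at most $1+\varepsilon$ times its cost in that graph.

They prove that this invariant is maintained and measure the savings experimentally. We ask what the invariant itself costs: *how many different edges must the tree use during its lifetime, under the best possible repair rule?* A planner pays for these edges even if none of its candidates is in collision.

### A. Maintaining short paths with few edges

**Lazy planning:** Postponing collision tests goes back at least to Lazy PRM [3]. The LazySP framework [4] and its analysis by Haghtalab et al. [5] count edge evaluations for one target in a fixed graph. Here every node is a target and the graph keeps growing.

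**Incremental shortest paths:** Work on approximate distances under insertions [6], [7] has concentrated on running time as a function of the number of edges. Górkiewicz and Karczmarz [8] obtain near-linear time when the insertions are known in advance, or when all of them leave the source. Almost-linear time is now known for general insertions and polynomially bounded integer weights [9]. Our directed upper bound is close in spirit to [6]–[8], where work is charged to drops in distance estimates. The algorithms of [8] also pay a logarithmic factor for errors that accumulate along a path. We show that, for the number of edges used, such a factor is necessary in directed graphs and avoidable in undirected ones.

**Preservers and spanners:** Online reachability preservers [11], [12] also count irrevocably chosen edges. Our way of reusing nodes adapts the ordered point–line systems behind the lower bound of Bodwin, Hoppenworth and Trabelsi [11]. Bilò et al. [10] construct single-source spanners with $O(n\log^4n/\log(1+\varepsilon))$ edges for a different problem, in which paths must respect time labels. We also borrow path buying [13], the doubly exponential hierarchies of near-additive spanners [14], [15], and Lagrangian relaxation for constrained shortest paths [16].

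### B. Contribution

Call the set of edges that ever belong to the tree its *support*. We prove the following worst-case bounds on its size.

| Roadmap | Online upper bound | Offline lower bound |
|---|---|---|
| Directed | $O(n\varepsilon^{-1}\log n\log\Delta)$ | matching, on simple acyclic graphs |
| Undirected | $O(n\varepsilon^{-1}\log\frac1\varepsilon\log\Delta)$ | matching, using parallel edges |
| Simple undirected | $O(n\varepsilon^{-1}\log\frac1\varepsilon\log\Delta)$ | $\Omega(n\varepsilon^{-1}\log\Delta)$ |

The upper bounds hold for $0<\varepsilon\le1/2$ and $\Delta\ge2$. The lower bounds hold for small $\varepsilon$ and large $n$ with $\Delta\ge n$ and $\varepsilon^{-1}\ln\Delta\le\sqrt n$. The directed bounds also hold for the total number of parent changes.

For a small fixed $\varepsilon$ and $\Delta=n$, the answer is thus $\Theta(n\log^2n)$ in directed graphs and $\Theta(n\log n)$ in undirected ones. We know of no earlier tight bound for either case. The main step is the undirected upper bound, which also adopts edges that shorten distances between nodes other than the source.

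These are results about abstract weighted roadmaps. The upper bounds matter for dense roadmaps, since RRG offers only $O(n\log n)$ candidates to begin with. The lower bounds make no claim about random Euclidean samples. Calls lost to collisions are discussed separately in Section III-E.

### C. Outline

Section II defines the problem and examines the repair rule of LBT-RRT. Section III presents and analyzes the two algorithms. Section IV proves the lower bounds, and Section V lists open questions.

## II. Terminology and algorithmic background

### A. Problem definition and terminology

A roadmap $G$ starts as a single node $s$ and grows to $n$ nodes by two kinds of operations:

- A new node arrives, together with an *arrival edge* from an existing node.
- An edge is inserted between two existing nodes.

All edge costs lie in $[1,\Delta]$, and the tree of arrival edges reaches every node at cost at most $\Delta$. In [1], this tree is the RRT and $G$ is the lower-bound graph. Parallel edges, which represent different local paths between the same configurations, are allowed unless we say that $G$ is simple.

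We write $d_G$ for distance in $G$ and $w(I)$ for the cost of a path $I$. Its subpath from $x$ to $y$ is $I[x,y]$. The graph $H+S$ is $H$ with the edge set $S$ added. After every operation the planner must hold a tree $T\subseteq G$, rooted at $s$, that satisfies the following condition from [1].

> **Bounded approximation invariant.** Every node $x$ satisfies $d_T(s,x)\le(1+\varepsilon)\,d_G(s,x)$.

### B. Algorithmic background

LBT-RRT repairs a node only when that node violates the invariant. It then validates the last edge of a shortest path to the node in $G$ and makes it a tree edge.

**Observation II.1.** *For every $0<\varepsilon\le1$, this rule has support $\Omega(n^2)$ on some simple undirected roadmap with $\Delta=O(n)$.*

*Proof.* Let $c_j=k-j+2$ for $1\le j\le k$. Attach a node $a$ to $s$ at cost $1$, and nodes $u_j$ to $s$ at cost $(1+\varepsilon)c_j$. Insert the edges $au_j$ with cost $c_j-1$. Attach nodes $v_1,\dots,v_k$ to $u_1$ at cost $1$. In phase $j=2,\dots,k$, insert all the edges $u_jv_i$ with cost $1$.

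Through the end of phase $j$, each $u_{j'}$ with $j'\ge j-1$ has distance $c_{j'}$ from $s$ in $G$, so it keeps its arrival edge. Inductively, when $u_jv_i$ is inserted, $v_i$ is a child of $u_{j-1}$. Its tree cost is $(1+\varepsilon)(c_j+1)+1$, while its cost in $G$ drops to $c_j+1$. Hence every one of these $k(k-1)$ edges enters the tree. ∎

## III. Maintaining the invariant with few edges

Our algorithms adopt a set of edges only when it lowers a potential in proportion to its size. This bounds the support at once. The work lies in showing that the invariant holds when no such set exists.

### A. Shortest paths with tolls

Let $H$ be a directed or undirected graph containing a path from $x$ to $y$. Let $X$ be a set of at most $m$ additional edges with positive costs, where $m\ge1$. For a toll $\lambda\ge0$, an $x$–$y$ path $Q$ in $H+X$ is *$\lambda$-optimal* if it minimizes $w(Q)+\lambda\ell(Q)$, where $\ell(Q)$ counts its edges from $X$.

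If $z$ precedes $z'$ on such a path, with $k$ edges of $X$ between them, then

$$d_H(z,z')\ge w(Q[z,z'])+k\lambda. \tag{1}$$

Otherwise a detour through $H$ would improve $Q$.

**Lemma III.1.** *Let $d_0=d_{H+X}(x,y)$, let $M\ge1$ be an integer, and let $a,b\ge0$ and $E\ge a(1+\ln m)+2b/M$. Suppose that*

$$\lambda\ell\le a+b/\ell$$

*whenever a $\lambda$-optimal path of cost at most $d_0+E$ has $\ell\ge M$ edges from $X$. Then some $x$–$y$ path in $H+X$ has cost at most $d_0+E$ and fewer than $M$ edges from $X$.*

*Proof.* Start with a shortest path $Q_0$, and write $\ell_j=\ell(Q_j)$. While $\ell_j\ge M$, raise the toll to the largest value $\lambda_j$ for which $Q_j$ is optimal. This value is finite because $H$ contains an $x$–$y$ path. At this toll some path $Q_{j+1}$ with $\ell_{j+1}<\ell_j$ is also optimal, and

$$w(Q_{j+1})-w(Q_j)=\lambda_j(\ell_j-\ell_{j+1}).$$

If $Q_0,\dots,Q_j$ cost at most $d_0+E$, then $\lambda_i\le a/\ell_i+b/\ell_i^2$ for $i\le j$. Therefore

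$$w(Q_{j+1})-d_0\le\sum_{k=1}^m\Big(\frac ak+\frac b{\max(k,M)^2}\Big)\le E.$$

By induction, the last path of the sequence is as required. ∎

### B. The algorithms

Both algorithms adopt every arrival edge, and both use the potential

$$\Phi_0(H)=\sum_{u\ne s}\ln d_H(s,u).$$

**Algorithm 1 (directed).** Let $\gamma=\varepsilon/(12(1+\ln n))$, where $n$ may be taken to be the current number of nodes. After each operation, while some nonempty $S\subseteq G\setminus T$ satisfies $\Phi_0(T)-\Phi_0(T+S)\ge\gamma|S|$, replace $T$ by a shortest-path tree of $T+S$.

The undirected algorithm keeps the graph $H$ of all edges adopted so far. Let $B(u,r)$ be the set of nodes within distance $r$ of $u$ **in $H$**, and define $B(Z,r)$ likewise for a set $Z$.

Fix a sufficiently large absolute constant $A$. We assume that $\varepsilon=2^{-L}\le1/A$ for an integer $L$, and we prove the approximation factor $1+3\varepsilon$. Rescaling $\varepsilon$ by a constant factor then gives the general case. Put

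$$\gamma=\frac{\varepsilon}{AL},\qquad \beta_i=\varepsilon^{1-4^i},\qquad F_i=64^iL\beta_i\qquad(i\ge0),$$

$$\Phi(H)=\Phi_0(H)+\sum_{j\ge0}2^{-j}\sum_u\int_1^{3\Delta}\max\Big\{0,\;2-\frac{|B(u,r)|}{F_j}\Big\}\frac{dr}r .$$

The second term rewards the growth of balls. No term increases when edges are added. An edge has *class* $k$ if its cost lies in $[2^k,2^{k+1})$.

**Algorithm 2 (undirected).** After each operation, apply the following rules as long as possible. Then let $T$ be a shortest-path tree of $H$.

- **(F)** Adopt an edge of class $k$ if $H$ has no path of class-$k$ edges between its endpoints.
- **(P)** Adopt a nonempty set $S\subseteq G\setminus H$ if $\Phi(H)-\Phi(H+S)\ge\gamma|S|$.

**Observation III.2.** *Each algorithm adopts $O(n\gamma^{-1}\log\Delta)$ edges in total, counted with repetition.*

Indeed, the potentials are nonnegative. They increase only when a node arrives, and then by at most $\ln\Delta+4\ln(3\Delta)$. Rule (F) adopts fewer than $n$ edges in each class.

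### C. Analysis of the directed algorithm

The following lemma applies to both directed and undirected graphs.

**Lemma III.3.** *Let $\gamma\le1/4$, and suppose that no nonempty $S\subseteq G\setminus H$ lowers $\Phi_0(H)$ by $\gamma|S|$ or more. Let $I$ be a path of $G$ from $x$ to $y$ with at most $m$ edges. Let $\rho>0$ and $E=12\gamma\rho(1+\ln m)$. If $d_H(s,x)+w(I)+E\le2\rho$, then*

$$d_H(s,y)\le d_H(s,x)+w(I)+E.$$

*Proof.* Let $X=I\setminus H$. Consider a $\lambda$-optimal $s$–$y$ path of cost at most $2\rho$ with $\ell\ge1$ edges from $X$, and add these edges to $H$. By (1), the cost of the far endpoint of the $k$-th such edge falls by at least $k\lambda$, to a value at most $2\rho$. Counting only $k\ge\ell/2$, the hypothesis gives

$$\frac\ell2\ln\Big(1+\frac{\lambda\ell}{4\rho}\Big)<\gamma\ell .$$

Hence $\lambda\ell\le4\rho(e^{2\gamma}-1)\le12\gamma\rho$. Apply Lemma III.1 with $M=1$ and $b=0$. ∎

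When the loop of Algorithm 1 stops, apply the lemma with $H=T$, with $I$ a shortest path from $s$, and with $\rho=w(I)$. This gives the invariant. When $T$ is replaced by a tree in $T+S$, only the heads of edges in $S$ can change their parent. With Observation III.2 we obtain the first upper bound.

**Theorem III.4.** *For $0<\varepsilon\le1/2$ and $\Delta\ge2$, Algorithm 1 maintains the invariant on every directed roadmap. Its support and its total number of parent changes are $O(n\varepsilon^{-1}\log n\log\Delta)$.*

### D. Analysis of the undirected algorithm

Assume that neither (F) nor (P) applies, and fix a shortest path $P$ of $G$ from $s$ to a node $v$. We show that where the balls of $H$ are small, $H$ can imitate $P$ after few additions. Where the balls are large, an improvement benefits so many nodes that (P) would already have made it.

Put

$$\eta_i=2^{-i}\varepsilon,\qquad\varepsilon_i=\varepsilon-\eta_i/2,\qquad M_i=\beta_{i+1}/\beta_i=\varepsilon^{-3\cdot4^i},\qquad\Lambda_i=4^iL.$$

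The definitions give

$$\eta_iF_{i+1}\ge\eta_iM_i\ge A,\qquad \frac{F_{i+1}}{F_i}=64M_i,\qquad\ln F_{i+2}=O(\Lambda_i),\qquad\frac{2^i\gamma\beta_i\Lambda_i}{F_i}=\frac{\eta_i}{A\Lambda_i}. \tag{2}$$

All implicit constants in the lemmas of this subsection are absolute and independent of $A$. We first bound the gain from a shortcut.

**Lemma III.5.** *Let $0<g\le\rho\le\Delta$. Let $Z,Z'$ be nonempty node sets, and let $S$ be an edge set with*

$$d_{H+S}(z,z')\le\min\{2\rho,\;d_H(z,z')-g\}\qquad(z\in Z,\ z'\in Z').$$

*Put $U=B(Z,g/8)$ and $U'=B(Z',g/8)$. Then adding $S$ lowers $\Phi$ by at least*

*(a) $|U'|\,g/(6\rho)$, if $s\in Z$;*

*(b) $2^{-j}|U|\min\{1,|U'|/F_j\}\,g/(6\rho)$, if $|B(z,4\rho)|\le F_j$ for all $z\in Z$.*

*Proof.* Let $u\in B(z,g/8)$ and $u'\in B(z',g/8)$, and put $d=d_{H+S}(z,z')$. The distance between $u$ and $u'$ falls from at least $d+3g/4$ to at most $d+g/4$. In particular $u\ne u'$, so $d+g/4\ge1$. Thus $u'$ newly enters the ball around $u$ for an interval of radii in $[1,3\rho]$ whose $dr/r$-measure is at least $g/(6\rho)$.

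Taking $u=z=s$ shows that $\ln d_H(s,u')$ falls by at least this amount, which proves (a).

For (b), every old ball around $u$ of radius at most $3\rho$ has at most $F_j$ nodes. If $k$ nodes of $U'$ enter it, the maximum in the definition of $\Phi$ falls by at least $\min\{k,F_j\}/F_j\ge k\min\{1/|U'|,1/F_j\}$. Integrate over the radius and sum over $u\in U$. ∎

A subpath $I$ of $P$ is *$i$-light* if $|B(x,4w(I))|\le F_i$ for every node $x$ of $I$. Single nodes are $i$-light, and so are subpaths of $i$-light paths. We will prove the following statement by induction on $i$.

> **Property $(C_i)$.** Every $i$-light subpath $I$ has a set of fewer than $\beta_i$ edges whose addition to $H$ brings the ends of $I$ within distance $(1+\varepsilon_i)w(I)$.

The next lemma uses $(C_i)$ to replace a path by virtual edges, called *legs*, that are cheap to realize and have many nodes nearby.

**Lemma III.6.** *Assume $(C_i)$. Let $N\ge4$ be an integer and let $I$ be a subpath of $P$ with $0<w(I)\le\rho$. Suppose that $|B(x,\rho/N)|\le N$ for every node $x$ of $I$ except possibly the first. Then $I$ has at most $2N^3$ nodes. Moreover, there is a set $X$ of at most $4N^3$ legs between nodes of $I$ such that:*

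1. *each leg can be realized, at no greater cost, by adding at most $\beta_i$ edges of $I$ to $H$;*
2. *the ends of $I$ are within distance $(1+\varepsilon_i)w(I)+\rho/N$ in $H+X$;*
3. *the set $Z$ of endpoints of any $t\ge8$ legs satisfies $|B(Z,32\rho/t)|=\Omega(tF_i/\ln N)$.*

*Proof.* Consider an edge of $I$ with cost $c\le\rho/(2N^2)$ and later endpoint $y$. By (F), its endpoints are joined by a path in $H$ whose edges cost less than $2c$ each. That path has fewer than $N$ edges, since otherwise $B(y,\rho/N)$ would contain $N+1$ of its nodes. So the endpoints are within distance $2Nc$ in $H$.

Consequently, a subpath of cost at most $\rho/(2N^2)$ lies in the ball of radius $\rho/N$ around its last node, and has at most $N$ nodes. Hence $I$ has at most $2N^3$ nodes.

Cut $I$ into edge-disjoint *pieces* by repeatedly removing the shortest prefix that is not $i$-light. One light piece may remain at the end. Pieces of cost at most $\rho/N^6$ receive no legs. Their total cost is at most $2\rho/N^3$, so $H$ traverses them at total cost at most $4\rho/N^2\le\rho/N$.

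Every other non-light piece $J$, from $x$ to $y$, has a *witness* node $z$ with $|B(z,4w(J))|>F_i$. Give it the legs $xz$ and $zy$, omitting a leg whose ends coincide. A remaining light piece receives one leg between its ends. Each leg costs $1+\varepsilon_i$ times the subpath it replaces. That subpath is a light path followed by at most one edge, so $(C_i)$ gives item 1. Item 2 follows by concatenation.

For item 3, note that $t$ legs come from at least $t/2$ pieces. At most one of these lacks a witness, and at most $t/8$ cost more than $8\rho/t$. This leaves at least $t/4$ witness balls inside $B(Z,32\rho/t)$, each with more than $F_i$ nodes.

The costs of these pieces fall into $O(\ln N)$ ranges of the form $(r,2r]$. Suppose that several witness balls from one range share a node. Their centers are then within $16r$ of each other in $H$, and hence along the shortest path $P$. Their pieces therefore lie in a portion of $P$ of cost at most $20r$, so there are at most $20$ of them. Each node is thus counted $O(\ln N)$ times. ∎

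We now show that almost all legs can be dispensed with.

**Lemma III.7.** *In the setting of Lemma III.6, let $N\le F_{i+2}$ and $\rho\le\Delta$. Let $x,y$ be nodes with $d_0=d_{H+X}(x,y)\le3\rho/2$. Suppose that either*

*(a) $x=s$, or*

*(b) $I$ is $(i+1)$-light and $\rho=w(I)$.*

*Then adding fewer than $\beta_{i+1}$ edges of $I$ to $H$ brings $x$ and $y$ within distance $d_0+\eta_i\rho/8$.*

*Proof.* Consider a $\lambda$-optimal $x$–$y$ path in $H+X$ of cost at most $2\rho$ with $\ell\ge M_i$ legs. Put $t=\lfloor\ell/3\rfloor\ge8$ and $g=\min\{t\lambda,\rho\}$. We claim that

$$\frac g\rho=O\Big(\frac{\eta_i}{A\Lambda_i}+\frac{\eta_iM_i}{A\ell}\Big). \tag{3}$$

If $g<256\rho/t$, this follows from $\eta_iM_i\ge A$. Assume then that $g\ge256\rho/t$.

Let $S$ be a set of at most $\ell\beta_i$ edges realizing the legs of the path. Let $Z'$ be the endpoints of its last $t$ legs. Let $Z$ be $\{s\}$ in case (a), and the endpoints of its first $t$ legs in case (b). At least $t$ legs separate $Z$ from $Z'$ along the path, so (1) shows that Lemma III.5 applies. By item 3, $|U'|=\Omega(\ell F_i/\Lambda_i)$, and in case (b) the same holds for $|U|$.

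Since (P) does not apply, the gain is less than $\gamma\ell\beta_i$. In case (a) this gives $g/\rho=O(\gamma\beta_i\Lambda_i/F_i)$. In case (b) it gives

$$\frac g\rho=O\Big(\frac{2^i\gamma\beta_i\Lambda_i}{F_i}\Big)\cdot\Big(1+\frac{\Lambda_iF_{i+1}}{\ell F_i}\Big).$$

By (2), both estimates imply (3).

As $\ell\ge M_i$ and $A$ is large, (3) forces $g<\rho$, so $g=t\lambda$. Hence $\lambda\ell\le a+b/\ell$ with

$$a=O\Big(\frac{\rho\eta_i}{A\Lambda_i}\Big),\qquad b=O\Big(\frac{\rho\eta_iM_i}A\Big).$$

These values satisfy $a(1+\ln(4N^3))+2b/M_i=O(\rho\eta_i/A)\le\eta_i\rho/8$. Apply Lemma III.1 with $E=\eta_i\rho/8$, noting that $d_0+E\le2\rho$. The resulting path has fewer than $M_i$ legs, so it needs fewer than $M_i\beta_i=\beta_{i+1}$ new edges. ∎

**Corollary III.8.** *Property $(C_i)$ holds for every $i\ge0$.*

*Proof.* Let $xy$ be an edge of cost $c$ on a $0$-light path. If $d_H(x,y)>(1+\varepsilon/2)c$, apply Lemma III.5(b) to this edge with $j=0$, $\rho=c$ and $g=\varepsilon c/2$. The gain is at least $\varepsilon/(12L)\ge\gamma$, so (P) would apply. This proves $(C_0)$.

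Assume $(C_i)$, and let $I$ be an $(i+1)$-light path with at least one edge. Apply Lemmas III.6 and III.7(b) to its ends, with $\rho=w(I)$ and $N=F_{i+1}$. Since $1/N\le\eta_i/8$, the resulting distance is at most $(1+\varepsilon_i+\eta_i/4)\rho=(1+\varepsilon_{i+1})\rho$. ∎

**Lemma III.9.** $d_H(s,v)\le(1+3\varepsilon)\,w(P)$.

*Proof.* We may assume $v\ne s$. Let $\rho=w(P)\le\Delta$. Call a node $x$ *$i$-dense* if $|B(x,\rho/F_{i+1})|>F_{i+1}$. Let $x_i$ be the last $i$-dense node of $P$, or $s$ if there is none. An $(i+1)$-dense node is $i$-dense, so $x_{i+1}$ does not come after $x_i$. We show by downward induction that

$$d_H(s,x_i)\le(1+\varepsilon)\,w(P[s,x_i])+\eta_i\rho. \tag{4}$$

For large $i$ we have $x_i=s$. The inductive step is immediate when $x_i=x_{i+1}$.

Otherwise $x_i$ is $i$-dense, and $I=P[x_{i+1},x_i]$ satisfies Lemma III.6 with $N=F_{i+2}$. The induction hypothesis and item 2 give

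$$d_{H+X}(s,x_i)\le(1+\varepsilon)\,w(P[s,x_i])+\tfrac58\eta_i\rho\le\tfrac32\rho.$$

By Lemma III.7(a), fewer than $\beta_{i+1}$ new edges bring the cost of $x_i$ to at most $(1+\varepsilon)w(P[s,x_i])+\frac34\eta_i\rho$.

If (4) failed, Lemma III.5(a) would apply to these edges with $Z=\{s\}$, $Z'=\{x_i\}$ and $g=\eta_i\rho/4$. By (2), $g/8\ge\rho/F_{i+1}$, so the gain would be at least $F_{i+1}\eta_i/24\ge\gamma\beta_{i+1}$. Then (P) would apply. This proves (4).

Finally, $P[x_0,v]$ has at most $2F_1^3$ nodes, by Lemma III.6 with $N=F_1$. Any drop in $\Phi_0$ gives at least as large a drop in $\Phi$, so Lemma III.3 applies to this path. Its error term is $12\gamma\rho\cdot O(L)\le\varepsilon\rho$. Adding this to (4) for $i=0$ completes the proof. ∎

Observation III.2 and Lemma III.9 give the second upper bound.

**Theorem III.10.** *For $0<\varepsilon\le1/2$ and $\Delta\ge2$, Algorithm 2, run with $\varepsilon$ reduced by a constant factor, maintains the invariant on every undirected roadmap. Its support has size $O(n\varepsilon^{-1}\log(1/\varepsilon)\log\Delta)$.*

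### E. Implementation details

There is no need to search over all sets $S$. The proofs use the stopping condition only for explicit sets of edges of one shortest path. If a node violates the invariant and (F) does not apply, we follow the proof along a shortest path to that node. The first estimate that fails exhibits a set to adopt.

The paths of Lemma III.1 can be found by dynamic programming over the number of edges from $X$. The recursion for $(C_i)$ has depth $O(\log\log n)$, and the calls at each depth concern edge-disjoint subpaths. Each adoption therefore takes polynomially many arithmetic operations.

If candidates may be in collision, we validate $S$ before adopting it. On finding a collision, we delete that edge from $G$ and abandon $S$. The potentials depend only on adopted edges, so both theorems remain valid. Each collision found costs fewer than $n$ additional calls to the local planner. We do not claim that this last estimate is tight.

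## IV. Lower bounds

Throughout this section, $\varepsilon$ is below a small absolute constant, $n$ is sufficiently large, and

$$\Delta\ge n,\qquad\varepsilon^{-1}\ln\Delta\le\sqrt n. \tag{5}$$

The insertion sequences are fixed in advance. We let $H$ denote the support of an arbitrary sequence of trees satisfying the invariant.

### A. Reusing nodes

A *gadget* is an insertion sequence on $q$ nodes arranged in columns $1,\dots,N$. Each edge between these nodes leads *forward*, from one column to a later one. We run the gadget many times, at decreasing distances from $s$, in such a way that old edges are of no use.

Let $Y=\lfloor n/(4q)\rfloor$. Take $2Y$ copies of the gadget's node set, called *rows*, and attach every node to $s$ at cost $\Delta$. There are $R$ rounds, where $NR\le Y$. Round $r$ consists of *runs* $c=1,\dots,Y$, in this order. Run $c$ executes the gadget with its column $x$ taken from row $c+rx$. Extra leaves bring the total number of nodes to $n$.

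**Observation IV.1.** *During run $c$ of round $r$, consider a forward path that starts at a node of one of the runs $1,\dots,c$ of this round and ends at a node of run $c$. This path lies entirely in run $c$. Moreover, no two runs join the same pair of nodes.*

*Proof.* Label the node in column $x$ and row $y$ by $y-rx$. Edges of round $r$ preserve the label, and forward edges of earlier rounds strictly decrease it. The path starts with a label at most $c$ and ends with label $c$, which gives the first claim. For the second, two nodes in different columns determine both the round and the run. ∎

### B. Directed roadmaps

Let $h=\lfloor\frac15\log_4n\rfloor$, $W=4^h$ and $w_j=4^{h-j}$. We define sequences $\Gamma_0,\dots,\Gamma_h$ recursively. The sequence $\Gamma_j$ has a root $o$ and $N_j$ other nodes. It ends by inserting its *spine*, a path from $o$ through all these nodes whose edges cost $w_j$ each.

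The sequence $\Gamma_0$ inserts a single edge. The sequence $\Gamma_j$ first runs four copies of $\Gamma_{j-1}$ in turn, on disjoint sets of non-root nodes. The first and third copies are rooted at $o$, and we call them *leading*. The second and fourth are each rooted at the last spine node of the preceding copy. The four spines form two paths $o,a_1,\dots,a_k$ and $o,b_1,\dots,b_k$. With one new node $z$, the spine of $\Gamma_j$ is

$$o,\;z,\;a_1,\;b_1,\;a_2,\;b_2,\;\dots,\;a_k,\;b_k.$$

No pair of nodes is joined twice. We have $N_j=4N_{j-1}+1$, so every spine costs between $W$ and $4W/3$.

**Lemma IV.2.** *If a fraction $\varphi$ of the spine edges of a completed $\Gamma_j$ is removed, every remaining path from its root to its last node costs at least $\varphi W/3$ more than the spine.*

*Proof.* We claim that every edge goes forward along the spine, and costs at least $pw_j$ if it advances $p$ positions. An edge that advances $p$ positions in a subcopy advances between $1$ and $3p$ positions on the new spine. By induction it costs at least $pw_{j-1}=4pw_j$. So every non-spine edge costs at least $\frac43w_j$ per position, which proves the claim.

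Each removed spine edge must be passed over by a non-spine edge. The excess is thus at least $\varphi N_jw_j/3\ge\varphi W/3$. ∎

Use $\Gamma_h$ as the gadget, with one column for each non-root position on its spine. Then $q=N=\Theta(n^{1/5})$. Put

$$R=\Big\lfloor\frac{\ln\Delta}{1500\varepsilon}\Big\rfloor,\qquad\mu_r=(1+300\varepsilon)^{R-r},\qquad D_r=\frac{hW\mu_r}{100\varepsilon}.$$

By (5), $NR\le Y$ and $D_R\le\Delta^{4/5}$, so $D_0\le\Delta$. At the start of round $r$, a node $s_r$ is attached to $s$ at cost $D_r$. It is the root of every run in this round, and all gadget costs in this round are multiplied by $\mu_r$. The resulting roadmap is simple and acyclic.

**Lemma IV.3.** *The support contains at least $hW/4$ edges of every run.*

*Proof.* Fix a run in round $r$. For $j<h$, let $\varphi_j$ be the fraction of spine edges missing from $H$ among the leading copies of $\Gamma_j$. Choose a copy of $\Gamma_0$ uniformly at random. Consider the moment when its edge is inserted, and let $y$ be the head of that edge.

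For each $j<h$, the copy of $\Gamma_j$ containing the chosen copy is a second or fourth copy with probability $1/2$. In that event its predecessor is complete, and is uniformly distributed among the leading copies of $\Gamma_j$. Within the run, every path from $s_r$ to $y$ crosses these predecessors in succession, each from its root to its last node, and then takes the new edge.

Following their spines gives an $s$–$y$ path of cost

$$C\le D_r+2hW\mu_r=(1+200\varepsilon)D_r.$$

A path avoiding $s_r$ costs at least $D_{r-1}>(1+\varepsilon)C$. So the tree path passes through $s_r$, and by Observation IV.1 it then stays in the run. Its excess over $C$ is at most $2\varepsilon D_r=hW\mu_r/50$.

By Lemma IV.2, the expected excess is at least $\frac16W\mu_r\sum_j\varphi_j$. Hence $\sum_j\varphi_j\le h/2$. For each $j$, the leading copies have $\frac124^{h-j}N_j\ge W/2$ spine edges in total, and the lemma follows. ∎

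We sum over the $RY$ runs. Each non-arrival edge of the support also accounts for at least one parent change.

**Theorem IV.4.** *For small $\varepsilon$ and large $n$ satisfying (5), there is a simple acyclic directed roadmap on which the invariant forces both the support and the number of parent changes to be $\Omega(n\varepsilon^{-1}\log n\log\Delta)$.*

### C. Undirected roadmaps

We now use edges so heavy that a near-optimal path cannot step backward. This limits the number of columns to a power of $1/\varepsilon$. The columns approach the source at different speeds, so that errors from outdated edges add up along a path.

Let $m=\lfloor\varepsilon^{-1/4}\rfloor$ and $\tau=1/(2m)$. For convenience, number the columns $0,\dots,m$. Put $\sigma_0=0$ and

$$g_i=\Big\lceil\frac m{m+1-i}\Big\rceil^2,\qquad\sigma_i=g_1+\dots+g_i\qquad(1\le i\le m).$$

Column $i$ has the nodes $(i,k)$ with $0\le k\le2m+\sigma_i$. Since $\sum_i\sigma_i=\sum_i(m+1-i)g_i$, we have

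$$q=O(m^2\ln m),\qquad\sum_i\sqrt{g_i}\ge m\ln m. \tag{6}$$

Fix a prime $K>m^5$. A run proceeds in *ticks* $t=0,\frac1K,\dots,\frac{K-1}K$. At tick $t$, the node $(i,k)$ has *height* $k-\sigma_it$. Let $\theta_i(t)\in[0,1)$ be the fractional part of $-g_it$.

The *targets* at tick $t$ are the $m$ nodes of column $m$ with height in $[m,2m)$. The *chain* of a target is obtained by stepping from column $i$ to the node of column $i-1$ whose height is smaller by $\theta_i(t)$, for $i=m,\dots,1$. Heights on a chain stay in $[0,2m)$, so all these nodes exist. The $m$ chains of one tick are node-disjoint.

Put

$$R=\Big\lfloor\frac{\ln\Delta}{36m^2\varepsilon}\Big\rfloor,\qquad D_r=\varepsilon^{-1}(1+12m^2\varepsilon)^{R-r},\qquad\mu_r=4m\varepsilon D_r.$$

Then $D_{r-1}=D_r+3m\mu_r$. By (5), $D_0\le\Delta^{5/6}\le\Delta/3$ and $(m+1)R\le Y$.

A run in round $r$ first joins $s$ to each node $(0,k)$ at cost $D_r+k\mu_r$. At every tick it then inserts new edges along all the chains. An edge into column $i$ gets cost $(2m+\theta_i(t))\mu_r$.

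**Lemma IV.5.** *The support contains at least $m^4\ln^2m/8$ edges of every run.*

*Proof.* At the end of tick $t$, the chain of a target of height $p$ gives a path from $s$ of cost

$$C=D_r+(2m^2+p)\mu_r\le2D_r.$$

The tree path to this target therefore costs at most $C+2\varepsilon D_r=C+\tau\mu_r$. This is less than both $\Delta$ and $D_r+(2m^2+3m)\mu_r$.

Every edge between columns inserted so far costs at least $2m\mu_r$. Hence the tree path uses no arrival edge, no edge out of $s$ from an earlier round, and no backward step. By Observation IV.1, it lies in the current run.

Suppose that its edge into column $i$ was inserted at tick $t_i$. The height difference across that edge is now $\theta_i(t_i)-g_i(t-t_i)$. Summing over $i$, the path costs $C+\mu_r\sum_ig_i(t-t_i)$. Thus

$$\sum_ig_i(t-t_i)\le\tau. \tag{7}$$

Call a tick *good* if $\theta_i(t)<1-\tau$ for all $i$. As $K$ is a prime larger than $g_i$, the function $\theta_i$ permutes the ticks. So at most $m\tau K=K/2$ ticks are not good.

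By (7), the height difference across the $i$-th edge lies in $[-\tau,1)$. It is congruent to $\theta_i(t)$ modulo $1$, so at a good tick it equals $\theta_i(t)$. At a good tick, therefore, the tree paths visit exactly the nodes of the chains, and they are edge-disjoint.

There are $\nu\ge mK/2$ pairs consisting of a good tick and one of its targets. Let $e_i\ge1$ be the number of edges of this run in $H$ between columns $i-1$ and $i$. If some $e_i$ exceeds $\nu/4\ge m^6/8$, we are done.

Otherwise, an edge into column $i$ serves at most $\nu/(4e_i)+1\le\nu/(2e_i)$ pairs while its age is at most $\nu/(4e_iK)$. At least half of the pairs use older edges, so the average of $t-t_i$ over all pairs is at least $m/(16e_i)$. Averaging (7) gives $\sum_ig_i/e_i\le8/m^2$. By the Cauchy–Schwarz inequality and (6),

$$\sum_ie_i\ge\frac{(\sum_i\sqrt{g_i})^2}{\sum_ig_i/e_i}\ge\frac{m^4\ln^2m}8.\qquad∎$$

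By (6), each run contributes $\Omega(qm^2\ln m)$ edges. The $RY$ runs together contribute $\Omega(n\varepsilon^{-1}\ln m\ln\Delta)$.

For simple graphs we use an elementary construction. Attach $\lfloor n/2\rfloor$ nodes to $s$ at cost $\Delta$. Let $R=\lfloor\log_{1+2\varepsilon}(\Delta/2)\rfloor$ and $D_r=2(1+2\varepsilon)^{R-r}$. In round $r=1,\dots,R$, attach a new node to $s$ at cost $1$, and join it to each of the original nodes at cost $D_r-1$. Any path that enters an original node by another edge costs at least $D_{r-1}>(1+\varepsilon)D_r$. So all these edges belong to the support.

**Theorem IV.6.** *For small $\varepsilon$ and large $n$ satisfying (5), there is an undirected roadmap with parallel edges on which the invariant forces support $\Omega(n\varepsilon^{-1}\log(1/\varepsilon)\log\Delta)$. There is also a simple undirected roadmap on which it forces support $\Omega(n\varepsilon^{-1}\log\Delta)$.*

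## V. Conclusion and future work

The cost of a node can fall by a factor $1+\varepsilon$ about $\varepsilon^{-1}\ln\Delta$ times, and one might expect to need one new edge for each such drop. In the range (5), the worst-case price per drop is $\Theta(\log n)$ in directed roadmaps and $\Theta(\log(1/\varepsilon))$ in undirected roadmaps with parallel edges. Knowing the future does not change either order.

We do not know whether the factor $\log(1/\varepsilon)$ is needed in simple undirected graphs. Algorithm 2 switches freely among edges it has already adopted, so the optimal number of parent changes in undirected graphs is also open. Theorem III.4 gives an upper bound for it. Finally, it would be useful to determine the true cost of collisions, and to learn whether our lower bounds survive when costs are Euclidean and every new edge is incident to the newest node.
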